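# Tight Dimension Dependence of Randomized Subspace Methods under a Signed Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace normalized SGD (RS-NSGD) has dimension-free oracle complexity when one matrix of small trace dominates every Hessian. We determine how far this assumption can be relaxed by letting negative curvature offset positive curvature. We study $C^2$ objectives on $\mathbb R^d$ that are bounded below and whose Hessians satisfy $\operatorname{tr}H_+-\kappa\operatorname{tr}H_-\le\Lambda$ pointwise, where $1\le\kappa\le4$. The gradient noise has a bounded $p$-th moment. Fix $\Lambda$, the initial gap, a positive noise level and a sufficiently small accuracy. The dimension then enters through $d_\kappa=(\sqrt\kappa-1)^2d$. If the gradient has a fixed Lipschitz constant, the minimax number of directional derivatives is $\Theta(d_\kappa)$ for large $d_\kappa$, and unmodified RS-NSGD attains it. Without a Lipschitz constant it is $\exp(\Theta(d_\kappa))$, and this lower bound holds even with exact full gradients. In both cases, a dimension-free guarantee exists if and only if $\kappa=1+O(d^{-1/2})$.

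## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],$$
where $F$ may be nonconvex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$. The cost is the number of stochastic directional derivatives evaluated.

Omiya, Poirion and Takeda [1] combined Haar-random subspaces [2] with normalized SGD [3]. Suppose that one matrix $\mathbb L\succeq0$ dominates all Hessians of $F$, that the initial gap is $\Delta$, and that the noise has $p$-th moment at most $\sigma^p$. With one-dimensional subspaces, their method RS-NSGD needs
$$O\big(\operatorname{tr}(\mathbb L)\,\Delta\,\epsilon^{-2}(\sigma/\epsilon)^{p/(p-1)}\big)$$
oracle calls. The dimension does not appear. We ask how little must be assumed about the curvature for such a guarantee to exist.

**A scale of curvature conditions.** For a symmetric matrix with positive and negative parts $H=H_+-H_-$, let
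$$\mathcal P_\kappa(H):=\operatorname{tr}H_+-\kappa\operatorname{tr}H_- .$$
The condition $\mathcal P_\kappa(\nabla^2F(x))\le\Lambda$ weakens as $\kappa$ grows. Recent dimension-free results for function-value oracles treat $\kappa=-1$, the nuclear norm [6], and $\kappa=0$, which ignores negative curvature [7]. At $\kappa=1$, curvatures of opposite signs cancel. For $\kappa\ge1$ the condition reads
$$\operatorname{tr}H\le\frac{2\Lambda}{\kappa+1}+\frac{\kappa-1}{\kappa+1}\|H\|_*,$$
so it allows a large Hessian whose spectrum is only approximately balanced.

**The cost of imbalance.** For an $L$-smooth function, this inequality permits a trace of order $(\kappa-1)dL$. This suggests that $\kappa-1$ must be $O(1/d)$. We show that the true cost is quadratic in $\kappa-1$. It is measured by
$$d_\kappa:=(\sqrt\kappa-1)^2d,$$
which runs from $0$ to $d$ as $\kappa$ runs from $1$ to $4$.

| Source | Curvature assumption | Oracle | Bound |
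|---|---|---|---|
| [1] | $H\preceq\mathbb L$ | noisy directional | $O(\operatorname{tr}(\mathbb L)\Delta\epsilon^{-2}s)$ |
| [6] | $\mathcal P_{-1}\le\Lambda$ | exact values | $O(M)$ |
| [7] | $\mathcal P_0\le\Lambda$, $L$-smooth, $L\le\Lambda$ | exact values | $\Theta(M)$ if $M\le d$ |
| **Theorem 3.2** | $\mathcal P_\kappa\le\Lambda$, $L$-smooth | noisy directional | $O((\Lambda+L+d_\kappa L)\Delta\epsilon^{-2}s)$ |
| **Theorem 3.4** | $\mathcal P_\kappa\le\Lambda$, $L$-smooth | noisy directional | $\Omega(\min\{d,d_\kappa+M\}\,s)$ |
| **Theorem 4.1** | $\mathcal P_\kappa\le\Lambda$ | exact gradients | $\exp(\Omega(d_\kappa))$ |
| **Theorem 4.3** | $\mathcal P_\kappa\le\Lambda$ | noisy directional | $\exp(O(1+M+d_\kappa))\,s$ |

*Table 1. Here $M=\Lambda\Delta/\epsilon^2$, $s=(\sigma/\epsilon)^{p/(p-1)}$ and $\sigma\ge\epsilon$. Constants may depend on $p$. Our lower bounds require the problem parameters to exceed universal constants, as specified in the theorems.*

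Table 1 places our results among earlier ones. For $C^2$ objectives and $1\le\kappa\le4$, we prove the following.

- **Linear dependence with a Lipschitz gradient.** RS-NSGD retains its rate with $\operatorname{tr}(\mathbb L)$ replaced by $\Lambda+L+d_\kappa L$. For large $d_\kappa$ and small $\epsilon$, every algorithm needs $\Omega(d_\kappa s)$ calls.
- **Exponential dependence without one.** For large $d_\kappa$ and $\epsilon^2\le\Lambda\Delta$, every algorithm needs $\exp(\Omega(d_\kappa))$ exact gradients. A sampling method matches the exponent up to a constant factor when $M=O(d_\kappa)$.

These bounds settle the dependence on $(d,\kappa)$ when the other parameters are fixed. They do not settle the joint dependence on $d_\kappa$ and $\epsilon$; see Section 5. Appendix A discusses related work and the origins of our tools.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d\ge2$, $\kappa\in[1,4]$, $\Lambda,\Delta>0$ and $M:=\Lambda\Delta/\epsilon^2$.

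## 2 Preliminaries

### 2.1 Oracle complexity

We use the cost model of [1]. In each round, an algorithm chooses a point $x$ and a matrix $P\in\mathbb R^{d\times r}$ with $r\ge1$. It receives $P^\top\nabla f(x,\xi)$ for a fresh sample $\xi$ and is charged $r$ oracle calls. All choices, including $r$, may be randomized and adaptive. The output need not be a queried point.

### 2.2 Haar matrices and RS-NSGD

Let $P_k$ be $\sqrt{d/r}$ times the first $r$ columns of an independent Haar orthogonal matrix. Let $g_k$ be the average of $B$ stochastic gradients at $x_k$. RS-NSGD performs
$$x_{k+1}=x_k-\eta\,\frac{P_kP_k^\top g_k}{\|P_k^\top g_k\|},$$
with a zero step if the denominator vanishes. An iteration costs $rB$ calls. For every unit vector $e$,
$$\mathbb E\|P_k^\top e\|^2=1,\qquad \tau:=\mathbb E\|P_k^\top e\|\in[1/\sqrt2,1].\tag{1}$$
The second fact is from [1, Proposition 5.1].

### 2.3 Problem setting and assumptions

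**Assumption 2.1 (Initial gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2.2 (Signed curvature).** $F\in C^2(\mathbb R^d)$ and $\mathcal P_\kappa(\nabla^2F(x))\le\Lambda$ for all $x$.

**Assumption 2.3 (Noise).** For some $p\in(1,2]$ and all $x$, we have $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\le\sigma^p$.

**Assumption 2.4 ($L$-smoothness).** $\|\nabla^2F(x)\|\le L$ for all $x$.

For $C^2$ functions, the matrix condition of [1] implies Assumption 2.2 with $\Lambda=\operatorname{tr}\mathbb L$. We will use the identity
$$\mathcal P_\kappa(H)=\min\{\operatorname{tr}(AH):I\preceq A\preceq\kappa I\}.\tag{2}$$
We will also use the standard bound for the average $g$ of $B$ samples under Assumption 2.3 (see [3]):
$$\mathbb E\|g-\nabla F(x)\|\le2\sigma B^{-(p-1)/p}.\tag{3}$$

Let $\mathsf N_L$ be the least budget of oracle calls with which some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 2.1–2.4. Define $\mathsf N_\infty$ in the same way without Assumption 2.4.

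By rescaling $x$ and $f$, these quantities depend on $L,\Lambda,\Delta,\sigma,\epsilon$ only through $L\Delta/\epsilon^2$, $M$ and $\sigma/\epsilon$.

## 3 Complexity with a Lipschitz Gradient

The upper bound is proved in Appendix B and the lower bound in Appendix C.

### 3.1 Upper bound for RS-NSGD

Since the Hessian of $F$ can have a large trace, we measure progress with the Moreau envelope
$$u(y):=\min_x\Big\{F(x)+\frac\mu2\|x-y\|^2\Big\},\qquad\mu>0.\tag{4}$$
The envelope appears only in the analysis. It turns the signed curvature bound into a bound on the Laplacian.

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, the function $u-\frac{\Lambda+\mu d_\kappa}{2d}\|\cdot\|^2$ is superharmonic. In particular, if $u\in C^2$, then $\operatorname{tr}\nabla^2u\le\Lambda+\mu d_\kappa$.

**Theorem 3.2.** Under Assumptions 2.1–2.4, set $\bar L:=3L+(\Lambda+3d_\kappa L)/r$. For all $\eta>0$ and all positive integers $B$, $T$ and $r\le d$, RS-NSGD satisfies
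$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(x_k)\|\le\frac{2\Delta}{\tau\eta T}+\frac{\eta\bar L}{\tau}+\frac{8\sigma}{B^{(p-1)/p}}.$$

To obtain the oracle complexity, suppose $\epsilon^2\le L\Delta$ and $\epsilon\le\sigma$. Take
$$\eta=\sqrt{\Delta/(\bar LT)},\qquad T=\lceil C\bar L\Delta/\epsilon^2\rceil,\qquad B=\lceil(48\sigma/\epsilon)^{p/(p-1)}\rceil.$$
By Markov's inequality, a uniformly chosen iterate is $\epsilon$-stationary with probability at least $2/3$. The cost is
$$O_p\Big((rL+\Lambda+d_\kappa L)\,\frac{\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big).\tag{5}$$

The next example shows that (5) can be dimension-free when the curvature parameters of [1, 6, 7] are all of order $d$, and even the signed trace is unbounded in $d$.

**Example 3.3.** Let $d$ be even and $\sqrt\kappa=1+d^{-1/2}$, so that $d_\kappa=1$. There is an $F$ satisfying Assumptions 2.1, 2.2 and 2.4 with universal constants $\Delta,\Lambda,L$ such that $H=\nabla^2F(0)$ has $\operatorname{tr}H_+\ge d/2$ and $\operatorname{tr}H\ge\sqrt d$.

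### 3.2 Lower bound

**Theorem 3.4.** Suppose that $L\Delta\ge32\epsilon^2$, $M\ge96$, $\sigma\ge\epsilon$ and $D:=\min\{d,\,d_\kappa+M\}\ge C$. Then
$$\mathsf N_L\ge c\,D\,\max\Big\{1,\Big(\frac{\sigma}{5\epsilon}\Big)^{\frac p{p-1}}\Big\}.$$

Every $L$-smooth $C^2$ function also satisfies Assumption 2.2 with $\kappa=1$ and $\Lambda=dL$. Hence, under the conditions of Theorem 3.4, RS-NSGD with $r=1$ is within a factor $O_p(L\Delta/\epsilon^2)$ of optimal, uniformly in $d,\kappa,\Lambda$ and $\sigma$. It is within a factor $O_p(1)$ if, in addition, $L(1+d_\kappa)=O(\Lambda)$ and $M\le d$.

The hard instance averages periodic waves with hidden phases, one for each coordinate. Crests are wider than troughs by a factor $\sqrt\kappa$. The average satisfies $\mathcal P_\kappa\le0$ wherever it is nonnegative, while its typical value is of order $\sqrt\kappa-1$. We can therefore flatten it near level zero. The flat region has probability $e^{-\Omega(d_\kappa)}$, and locating it requires $\Omega(d_\kappa)$ units of information.

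## 4 Complexity without a Lipschitz Gradient

We now drop Assumption 2.4. The proofs are again in Appendices B and C.

### 4.1 Exponential lower bound

**Theorem 4.1.** Suppose that $M\ge1$ and $d_\kappa\ge C$. Consider a randomized algorithm that makes at most $N$ queries, each returning the exact gradient. There is an $F$ satisfying Assumptions 2.1 and 2.2 on which its output is $\epsilon$-stationary with probability at most
$$(N+1)e^{-cd_\kappa}.$$
In particular, $\mathsf N_\infty\ge\frac23e^{cd_\kappa}-1$ for every $\sigma\ge0$. If queries also return exact function values, the probability bound holds with $2^{N+1}$ in place of $N+1$.

The hard function is bounded, yet its gradient equals one fixed nonzero vector outside a set of density $e^{-cd_\kappa}$. It is a sawtooth whose jumps are hidden in thin slabs. The strong positive curvature across each slab is offset by the waves of Section 3.2, run at an exponentially high frequency.

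### 4.2 Upper bound with a matching exponent

The next proposition limits how well the stationary points can be hidden.

**Proposition 4.2.** Under Assumptions 2.1 and 2.2, put
$$\mu=\frac{\epsilon^2}{16\Delta},\qquad t_0=\frac{\Delta}{\Lambda+\mu d_\kappa},\qquad J=16M+2d_\kappa.$$
Let $t$ be uniform on $[t_0,2t_0]$, and let $Z\sim N(0,I_d)$ be independent of $t$. Then
$$\mathbb P\big(\|\nabla F(x_0+\sqrt tZ)\|\le\epsilon\big)\ge\tfrac12e^{-29J-4}.$$

Sampling candidates from this law and testing them gives an algorithm.

**Theorem 4.3.** For all parameter values,
$$\mathsf N_\infty\le e^{C(1+M+d_\kappa)}\Big(1+(640\sigma/\epsilon)^{p/(p-1)}\Big).$$

Combining (5) with Theorems 3.4, 4.1 and 4.3 yields the threshold.

**Corollary 4.4.** Fix $L,\Lambda,\Delta,\sigma,p,\epsilon$ with $L\Delta\ge32\epsilon^2$, $\Lambda\Delta\ge96\epsilon^2$ and $\sigma\ge\epsilon$. Uniformly over $d\ge2$ and $\kappa\in[1,4]$,
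$$1+\mathsf N_L=\Theta(1+d_\kappa),\qquad\log(2+\mathsf N_\infty)=\Theta(1+d_\kappa),$$
with constants depending on the fixed parameters. Along a sequence $\kappa=\kappa(d)$, each complexity stays bounded if and only if $\kappa=1+O(d^{-1/2})$.

## 5 Conclusion

Positive curvature can exceed negative curvature by a relative amount of order $d^{-1/2}$ without making the oracle complexity depend on the dimension. For $L$-smooth objectives, RS-NSGD already tolerates this much, and no algorithm tolerates a larger order.

Three questions remain open:

1. Is the product $d_\kappa L\Delta/\epsilon^2$ in (5) necessary when both factors are large? Theorem 3.4 does not show this.
2. Can the factor $e^{CM}$ in Theorem 4.3 be made polynomial in $M$?
3. Does the exponential lower bound persist with exact function values? There Theorem 4.1 gives only $\Omega(d_\kappa)$.

## A Related Work

### A.1 Dimension-free bounds from curvature

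Effective-rank analyses of random-direction methods include [1, 4, 5]. The paper [6] treats a pointwise nuclear-norm bound without assuming a Lipschitz Hessian.

The closest work is by Peng, Tang and Jia [7]. They bound the sum of the positive eigenvalues pointwise, and only on the initial sublevel set. They prove an $O(M)$ upper bound with exact values. They also prove an $\Omega(M)$ lower bound for $M\le d$, which allows exact gradient projections. The term $M$ in Theorem 3.4 is a heavy-tailed counterpart of that bound. The conditions used in these works give no credit for negative curvature.

### A.2 Lower bounds

Xia and Yuan [8] prove a zeroth-order lower bound linear in $d$ on the whole smooth class, which has no curvature budget. Our Bernoulli noise follows [9, 10], and the coordinatewise information bound is of the Assouad type used in [11]. Showing a gradient-only algorithm a constant slope, while hiding the places where the function climbs back, is an idea used in [12]. Our task is to achieve such hiding under a pointwise curvature constraint.

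### A.3 Envelopes and elliptic equations

Davis and Drusvyatskiy [13] use the Moreau envelope as a Lyapunov function for stochastic methods. For $\kappa\ge1$, $\mathcal P_\kappa$ is Pucci's minimal operator [14]. The matrix square root in the proof of Lemma 3.1 is a standard device in viscosity theory [16].

Proposition 4.2 adapts the Alexandrov–Bakelman–Pucci argument with sliding paraboloids [14, 15] to a Gaussian weight, tracking the dependence on $d$. Our wave is the classical asymmetric oscillator of the Fučík spectrum. The scale $\kappa-1\asymp d^{-1/2}$ also occurs in Cordes' condition for elliptic regularity [17].

## B Missing Proofs for the Upper Bounds

We use the following form of the mean value inequality. If $g-\frac K{2n}\|\cdot\|^2$ is superharmonic on $\mathbb R^n$ and $v$ is uniform on the unit sphere, then
$$\mathbb E\,g(y+bv)\le g(y)+\frac{Kb^2}{2n}.\tag{6}$$

### B.1 Proof of Lemma 3.1

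The minimum in (4) is attained because $F$ is continuous and bounded below. The function $u-\frac\mu2\|\cdot\|^2$ is finite and concave, so $u$ is locally Lipschitz.

Fix $y$ and a minimizer $x$ in (4). Let $A$ attain the minimum in (2) for $H=\nabla^2F(x)$. Define
$$\tilde u(y+v):=F(x+A^{1/2}v)+\frac\mu2\big\|x-y+(A^{1/2}-I)v\big\|^2 .$$
Then $\tilde u\in C^2$, $\tilde u\ge u$ and $\tilde u(y)=u(y)$. Moreover,
$$\operatorname{tr}\nabla^2\tilde u(y)=\operatorname{tr}(AH)+\mu\operatorname{tr}\big[(A^{1/2}-I)^2\big]\le\Lambda+\mu d_\kappa=:K.$$

Let $g$ be harmonic in a ball and let $\delta>0$. The function $u-(\frac K{2d}+\delta)\|\cdot\|^2-g$ has no interior local minimum. Indeed, at such a point, replacing $u$ by $\tilde u$ would give a $C^2$ function with a local minimum and a negative Laplacian.

Letting $\delta\to0$ shows that $u-\frac K{2d}\|\cdot\|^2$ satisfies the comparison principle with harmonic functions. Hence it is superharmonic. ∎

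### B.2 Proof of Theorem 3.2

**Step 1: the envelope.** Take $\mu=3L$. Problem (4) is then strongly convex, and its solution $x$ satisfies $y=x+\nabla F(x)/\mu$. By the inverse function theorem, $u\in C^2$, with
$$\nabla u(y)=\nabla F(x),\qquad\nabla^2u(y)=H(I+H/\mu)^{-1},\qquad H=\nabla^2F(x).$$
Together with Lemma 3.1, this gives
$$-\tfrac32LI\preceq\nabla^2u\preceq\tfrac34LI,\qquad\operatorname{tr}\nabla^2u\le\Lambda+3d_\kappa L.\tag{7}$$
Also $\|\nabla u(y)-\nabla F(y)\|\le L\|x-y\|=\frac13\|\nabla u(y)\|$. By the triangle inequality,
$$\|\nabla u(y)-\nabla F(y)\|\le\tfrac12\|\nabla F(y)\|.\tag{8}$$

**Step 2: one iteration.** Condition on $x_k$ and $g_k\ne0$, and put $e=g_k/\|g_k\|$. The direction $G=P_kP_k^\top e/\|P_k^\top e\|$ has squared norm $d/r$. Its law is invariant under orthogonal maps that fix $e$. We may therefore write
$$G=ae+bv,\qquad a=\|P_k^\top e\|,\qquad a^2+b^2=d/r,$$
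where $v$ is uniform on the unit sphere of $e^\perp$ and independent of $a$.

By (7), the restriction of $u$ to any hyperplane orthogonal to $e$ has Laplacian at most $K':=\Lambda+3d_\kappa L+\frac32L$. Apply (6) in the hyperplane through $x_k-\eta ae$, and then the Hessian upper bound along $e$:
$$\mathbb E_v\,u(x_k-\eta G)\le u(x_k)-\eta a\langle\nabla u(x_k),e\rangle+\frac{\eta^2}2\Big(\frac34La^2+\frac{K'b^2}{d-1}\Big).$$
By (1), $\mathbb Ea=\tau$, $\mathbb Ea^2=1$ and $\mathbb Eb^2=d/r-1\le(d-1)/r$. Therefore
$$\mathbb E[u(x_{k+1})\mid x_k,g_k]\le u(x_k)-\eta\tau\langle\nabla u(x_k),e\rangle+\tfrac12\eta^2\bar L.\tag{9}$$
If $g_k=0$, then (9) holds with $e=0$.

**Step 3: summation.** Let $n_k=g_k-\nabla F(x_k)$. In both cases,
$$\langle\nabla F(x_k),e\rangle\ge\|g_k\|-\|n_k\|\ge\|\nabla F(x_k)\|-2\|n_k\|.$$
By (8), it follows that $\langle\nabla u(x_k),e\rangle\ge\frac12\|\nabla F(x_k)\|-2\|n_k\|$.

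The steps are bounded, so all expectations are finite. Sum (9), and use (3), $u(x_0)\le F(x_0)$ and $u\ge\inf F$:
$$\eta\tau\sum_{k<T}\Big(\tfrac12\mathbb E\|\nabla F(x_k)\|-4\sigma B^{-(p-1)/p}\Big)\le\Delta+\tfrac12T\eta^2\bar L.$$
Dividing by $\eta\tau T/2$ proves the theorem. ∎

### B.3 Verification of Example 3.3

Split $x=(x',x'')$ into halves, and let $Q(x)=\frac12(\kappa\|x'\|^2-\|x''\|^2)$. Then $\mathcal P_\kappa(\nabla^2Q)=0$.

Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The Hessian of $\chi(\|x\|)Q(x)$ has norm at most a universal constant $C_0$. Fix a smooth nonincreasing function $R$ with $R'=0$ outside $[\frac12,3]$, $R''\le0$ on $[0,1]$, and $R'=-4C_0$ on $[1,2]$. Set
$$F(x)=\chi(\|x\|)Q(x)+R(\|x\|).$$
Both $|F|$ and $\|\nabla^2F\|$ are bounded by universal constants. We check the curvature using (2), which implies that $\mathcal P_\kappa$ is monotone and at most the trace.

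- For $\|x\|\le1$, the radial term is concave, so $\mathcal P_\kappa(\nabla^2F)\le0$.
- For $1\le\|x\|\le2$, the trace is at most $C_0d-2C_0(d-1)\le0$.
- For $\|x\|\ge2$, the trace is at most $\max R''$.

Finally, $\nabla^2F(0)=\nabla^2Q$. Its positive part has trace $\kappa d/2$, and its trace is $(\kappa-1)d/2\ge\sqrt d$. ∎

### B.4 Proof of Proposition 4.2

Assume $x_0=0$ and $\inf F=0$. Let $u$ be the envelope (4), and put $Y=\sqrt tZ$. Note that $J=\Lambda/\mu+2d_\kappa$.

**Step 1: contact points.** At almost every $y$, the function $u$ is differentiable, and the minimizer in (4) is $\pi(y):=y-\nabla u(y)/\mu$. Since $F\ge0$,
$$\nabla F(\pi(y))=\nabla u(y),\qquad\|\nabla u(y)\|^2\le2\mu\,u(y).\tag{10}$$
Let $\Phi(x)=x+\nabla F(x)/\mu$ and $\mathcal K=\{x:D\Phi(x)\succeq0\}$. The optimality conditions give $\Phi(\pi(y))=y$ and $\pi(y)\in\mathcal K$.

For $a>0$ and $v\ge-1$, we have $1+v\le\exp(av+a-1-\log a)$. Apply this to the eigenvalues $v$ of $\nabla^2F(x)/\mu$, taking $a=1$ if $v\ge0$ and $a=\kappa$ otherwise. Since $\kappa-1-\log\kappa\le2(\sqrt\kappa-1)^2$, we obtain
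$$0\le\det D\Phi\le e^J\quad\text{on }\mathcal K.$$

**Step 2: change of variables.** Let $\varphi_t$ be the density of $N(0,tI)$. For a Borel set $E$, the area formula gives
$$e^J\int_E\varphi_t\ge\int_{E\cap\mathcal K}\varphi_t\det D\Phi\ge\int\mathbf 1_E(\pi(y))\,\varphi_t(\pi(y))\,dy.$$
Put $X=(\|\pi(Y)\|^2-\|Y\|^2)/(2t)$. Averaging over $t$ yields
$$\mathbb P(Y\in E)\ge e^{-J}\,\mathbb E\big[\mathbf 1_E(\pi(Y))\,e^{-X}\big].\tag{11}$$

**Step 3: the size of $X$.** Let $\bar u(t)=\mathbb E_Zu(\sqrt tZ)$. By Lemma 3.1 and (6),
$$0\le\bar u(t)\le\Delta+\tfrac t2(\Lambda+\mu d_\kappa)\le2\Delta\qquad(t\le2t_0).\tag{12}$$
We have $u(y)\le\Delta+\frac\mu2\|y\|^2$, so by (10) the gradient of $u$ grows at most linearly. We may thus differentiate under the expectation to get $\bar u'(t)=\mathbb E_Z\langle\nabla u(Y),Y\rangle/(2t)$. Now
$$X=-\frac{\langle\nabla u(Y),Y\rangle}{\mu t}+\frac{\|\nabla u(Y)\|^2}{2\mu^2t}.$$
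Using (10) and (12),
$$\mathbb EX\le\frac{2(\bar u(t_0)-\bar u(2t_0))}{\mu t_0}+\frac{2\Delta}{\mu t_0}\le\frac{6\Delta}{\mu t_0}\le6J.$$

Taking $E=\mathbb R^d$ in (11) gives $\mathbb Ee^{-X}\le e^J$. By Jensen's inequality, $\mathbb EX_-\le\log(1+e^J)\le J+1$. Hence $\mathbb EX_+\le7J+1$, and so $\mathbb P(X>28J+4)\le\frac14$.

**Step 4: conclusion.** By (10) and (12), $\mathbb E\|\nabla F(\pi(Y))\|^2\le4\mu\Delta=\epsilon^2/4$. Thus $\pi(Y)$ lies in $E=\{x:\|\nabla F(x)\|\le\epsilon\}$ with probability at least $\frac34$. With probability at least $\frac12$, both this event and $X\le28J+4$ hold. Substituting into (11) completes the proof. ∎

### B.5 Proof of Theorem 4.3

Apply Proposition 4.2 at accuracy $\epsilon'=\epsilon/16$, so that $J=16^3M+2d_\kappa$. Draw $n=\lceil4e^{29J+4}\rceil$ independent candidates. With probability at least $1-e^{-2}>\frac56$, one of them is $\epsilon'$-stationary.

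To test a candidate $x$, draw $Z\sim N(0,I_d)$ and compute $|\langle Z,g\rangle|$, where $g$ averages
$$B=\max\{1,\lceil(640\sigma/\epsilon)^{p/(p-1)}\rceil\}$$
samples. This costs $B$ calls. By (3) and Markov's inequality, $|\langle Z,g-\nabla F(x)\rangle|\le\epsilon'$ with probability at least $0.95$. A standard normal variable has absolute value in $[\frac14,2]$ with probability above $0.75$. So, with probability at least $0.7$, the test value lies in
$$\big[\tfrac14\|\nabla F(x)\|-\epsilon',\ 2\|\nabla F(x)\|+\epsilon'\big].$$

Take the median of $O(\log n)$ independent tests for each candidate. By Hoeffding's inequality, all medians lie in their intervals with probability at least $\frac56$.

On both events, the candidate $\hat x$ with the smallest median satisfies $\frac14\|\nabla F(\hat x)\|-\epsilon'\le3\epsilon'$. It is therefore $\epsilon$-stationary. The total cost is $O(Bn\log n)$. ∎

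## C Missing Proofs for the Lower Bounds

### C.1 Asymmetric waves

Let $\kappa\in(1,4]$. Define $\phi$, with period $\pi(1+\sqrt\kappa)$, by
$$\phi(v)=\begin{cases}\sin v,&-\pi\le v\le0,\\ \sqrt\kappa\,\sin(v/\sqrt\kappa),&0\le v\le\pi\sqrt\kappa.\end{cases}$$
At the junctions, the first derivatives agree and the second derivatives vanish, so $\phi\in C^2$. Also $-1\le\phi\le2$ and $|\phi'|,|\phi''|\le1$. Over one period, $\phi$ has mean $\gamma:=\frac2\pi(\sqrt\kappa-1)$, and $(\phi')^2$ has mean $\frac12$.

Put $a(v)=\kappa$ where $\phi(v)>0$, and $a(v)=1$ elsewhere. Then $a\phi''=-\phi$.

Fix $m\le d$ and a frequency $w>0$. Let $\theta_1,\dots,\theta_m$ be independent and uniform over a period. Define
$$h(x):=\frac1{m\gamma}\sum_{i=1}^m\phi(wx_i+\theta_i),\qquad\nu:=\frac{m\gamma^2}4=\frac{(\sqrt\kappa-1)^2m}{\pi^2}.$$
Let $a_i(x)=a(wx_i+\theta_i)$ for $i\le m$, and $a_i=1$ for $i>m$. Consider the linear operator $\mathcal A:=\sum_ia_i(x)\partial_{ii}$. By (2), $\mathcal P_\kappa(\nabla^2F)\le\mathcal AF$ for every $F\in C^2$.

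**Lemma C.1.** For every $\psi\in C^2(\mathbb R)$,
$$\mathcal A\,\psi(h)\le w^2\Big(-h\,\psi'(h)+\frac{\psi''(h)_+}\nu\Big).\tag{13}$$
Moreover, $\mathbb P(|h(x)-1|\ge\frac12)\le2e^{-\nu/5}$ for each fixed $x$.

*Proof.* The identity $a\phi''=-\phi$ gives $\mathcal Ah=-w^2h$. Also
$$\sum_ia_i(\partial_ih)^2\le\frac{4w^2}{m\gamma^2}=\frac{w^2}\nu.$$
The chain rule now gives (13). Hoeffding's inequality bounds the probability by $2e^{-m\gamma^2/18}=2e^{-2\nu/9}$. ∎

### C.2 Proof of Theorem 3.4

Rescale so that $\Delta=2$ and $\epsilon=\frac12$. Then $L\ge4$, $\Lambda=M/8\ge12$ and $\sigma\ge\frac12$. Put
$$q=\min\{1,(5\epsilon/\sigma)^{p/(p-1)}\}.$$
Steps 1–4 show that, for $\nu\ge C$, a family built from $h$ requires more than $\nu/(400q)$ calls. Step 5 chooses its parameters.

**Step 1: the function.** Take $w=\gamma\sqrt m$. Then $\partial_ih=\phi'(wx_i+\theta_i)/\sqrt m$ for $i\le m$. Also $\|\nabla h\|\le1$, $\|\nabla^2h\|\le1$ and $w^2/\nu=4$.

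Choose $\psi\in C^2$ with $0\le\psi'\le1$ and $|\psi''|\le3$, such that $\psi'=1$ on $[\frac12,\frac32]$ and $\psi'=0$ outside $(0,2)$. Let $F=\psi(h)$. Its range has length at most $2$, and $\|\nabla^2F\|\le4$. Since $h\psi'(h)\ge0$, inequality (13) gives $\mathcal AF\le12$.

Call $x$ *typical* if $|h(x)-1|<\frac12$ and $\|\nabla h(x)\|>\frac12$. At a typical point, $\nabla F=\nabla h$, and the point is not $\epsilon$-stationary. Hoeffding's inequality gives $\mathbb P(\|\nabla h(x)\|^2\le\frac14)\le e^{-m/8}\le e^{-\nu}$. Thus, for each fixed $x$,
$$\mathbb P(x\text{ is not typical})\le3e^{-\nu/5}.\tag{14}$$

**Step 2: the oracle.** Let $\xi=(b,\zeta)$. Here $b\sim\mathrm{Bernoulli}(q)$, and $\zeta\sim N(0,I_m/(4m))$ is independent of $b$ and padded with zeros. Set
$$f(x,\xi)=\frac bq\big(F(x)+\langle\zeta,x\rangle\big).$$
This oracle is unbiased. If $q=1$, the gradient noise has $L^p$ norm at most $\frac12\le\sigma$. If $q<1$, its $L^p$ norm is at most
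$$\tfrac32q^{-(p-1)/p}+1\le\tfrac52q^{-(p-1)/p}=\sigma.$$
So Assumption 2.3 holds.

**Step 3: information.** Consider an algorithm with budget $N\le\nu/(400q)$. Run it against the surrogate oracle in which $h$ replaces $F$, stopping it if it would exceed the budget. Let $\mathcal T$ record its random seed, the bits $b$ and the answers. Let $\mathbb P_\theta$ be the law of $\mathcal T$ given $\theta$.

Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ resampled. This changes only coordinate $i$ of $\nabla h$, by at most $2/\sqrt m$.

For a query matrix $P$, let $\Pi$ be the orthogonal projector in $\mathbb R^m$ onto the column space of the first $m$ rows of $P$. Then $\operatorname{tr}\Pi$ is at most the cost of the round. If $b=0$, the answer is zero. If $b=1$, it is a function of $\Pi(\nabla h(x)+\zeta)$.

By the formula for the divergence between Gaussians, the round contributes at most $q\cdot2m\cdot\frac4m\Pi_{ii}=8q\Pi_{ii}$. The chain rule gives
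$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le8q\,\mathbb E_\theta\sum_{\text{rounds}}\Pi_{ii}.$$
Using the independence of the phases, and then the convexity of the divergence,
$$I(\theta;\mathcal T)\le\sum_iI(\theta_i;\mathcal T\mid\theta_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le8qN\le\frac\nu{50}.$$

**Step 4: coupling.** Let $\mathcal E$ be the event that the output, or some point queried in a round with $b=1$, is not typical. Let $\mathbb Q$ be the product of the marginal laws of $\theta$ and $\mathcal T$. The expected number of rounds with $b=1$ is at most $qN$. So (14) gives
$$\mathbb Q(\mathcal E)\le3(qN+1)e^{-\nu/5}.$$
By data processing, for $\nu\ge C$,
$$\mathbb P(\mathcal E)\le\frac{I(\theta;\mathcal T)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{\nu/50+\log2}{\nu/5-\log(3+\nu)}\le\frac14 .$$

Now run the algorithm against the true oracle, with the same seed and samples. Outside $\mathcal E$, the two runs receive the same answers, by induction on the round. The output is then typical. Hence, for some $\theta$, the algorithm succeeds with probability at most $\frac14$.

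**Step 5: choice of parameters.** We have $D\le d_\kappa+\min\{d,M\}$.

If $d_\kappa\ge D/2$, take $m=d$. Then $\nu=d_\kappa/\pi^2$, and Step 1 verifies Assumption 2.2.

Otherwise $\min\{d,M\}\ge D/2$. Build the waves with $4$ in place of $\kappa$, and take $m=\lfloor\min\{d,M\}/32\rfloor$. Then $\nu=m/\pi^2$. The function $F$ depends on only $m$ coordinates, so $\mathcal P_\kappa(\nabla^2F)\le4m\le\Lambda$ for the given $\kappa$.

In both cases $\nu\ge cD$, which proves the theorem. ∎

### C.3 Proof of Theorem 4.1

Rescale so that $\Delta=8$ and $\epsilon=\frac12$. Then $\Lambda\ge\frac1{32}$. Use the waves of Section C.1 with $m=d-1$, so that $\nu\ge d_\kappa/20$ is large. Write $z=x_d$, and set
$$\lambda=\nu/8,\qquad w=e^{\lambda/16},\qquad\omega=w^{-1/2}=e^{-\nu/256}.$$

**Step 1: the sawtooth.** Let $\theta_0$ be uniform on $[0,1)$ and independent of the other phases. Put
$$S(z)=3+z-\lfloor z+\theta_0\rfloor\in(2,4).$$
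This function has slope $1$ away from its jump set $\mathcal J=\mathbb Z-\theta_0$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac32]$ and $1$ on $[\frac74,\infty)$. Define
$$U=S(z)+\psi(h),\qquad\psi(v)=5\chi(v)e^{\lambda(v-2)}.$$
For $z\notin\mathcal J$ we have $\mathcal AU=\mathcal A\psi(h)$, which we bound using (13).

- If $h\le\frac32$, it is zero.
- If $h\ge\frac74$, it is at most $w^2\lambda(\frac18-h)\psi(h)\le0$.
- If $\frac32<h<\frac74$, then $\psi'\ge0$ and $|\psi''|\le C\lambda^2e^{-\lambda/4}$.

Hence
$$\mathcal AU\le C\lambda e^{-\lambda/8}\qquad(z\notin\mathcal J).\tag{15}$$

**Step 2: a valley along the jumps.** Choose a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ within distance $\omega/2$ of $\mathcal J$ and $0$ at distance at least $\omega$. We may take $|\beta'|\le C/\omega$ and $|\beta''|\le C/\omega^2$. Define
$$V=8\exp\big(\lambda(h-\tfrac12-2\beta(z))\big).$$
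The function $h$ does not depend on $z$. So (13) gives, for large $\lambda$,
$$\frac{\mathcal AV}V\le w^2\lambda\big(\tfrac18-h\big)+C\lambda^2w\le w^2\lambda\big(\tfrac14-h\big).$$
This is nonpositive if $h\ge\frac14$. Otherwise put $y=\lambda(\frac14-h)>0$. Then $V\le8e^{-\lambda/4}e^{-y}$ and $ye^{-y}\le1$. In all cases,
$$\mathcal AV\le8w^2e^{-\lambda/4}=8e^{-\lambda/8}.\tag{16}$$

**Step 3: gluing.** Fix a smooth convex function $\rho$ with $\rho(v)=v_+$ for $|v|\ge1$. Define
$$\operatorname{smin}(g_1,g_2)=g_1-\rho(g_1-g_2).$$
This lies between $\min(g_1,g_2)-1$ and $\min(g_1,g_2)$, and it equals the minimum when $|g_1-g_2|\ge1$. Since $0\le\rho'\le1$ and $\rho''\ge0$,
$$\mathcal A\operatorname{smin}(g_1,g_2)\le(1-\rho')\mathcal Ag_1+\rho'\mathcal Ag_2\le\max\{\mathcal Ag_1,\mathcal Ag_2\}.\tag{17}$$
Set
$$W=\operatorname{smin}(V,6),\qquad F=\operatorname{smin}(W,U).$$

We claim that $F=W$ wherever $\beta(z)=1$. There are two cases.

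- If $h\le2$, then $W\le V\le8e^{-\lambda/2}\le1\le U-1$.
- If $h\ge2$, then $U\ge7\ge W+1$.

Thus the jumps of $U$ do not appear in $F$, and $F\in C^2(\mathbb R^d)$. By (15)–(17), $\mathcal AF\le C\lambda e^{-\lambda/8}\le\frac1{32}$ for large $\lambda$. Also $-2\le F\le6$. So Assumptions 2.1 and 2.2 hold for every choice of phases.

**Step 4: what the algorithm sees.** Consider the open set
$$\mathcal G=\big\{x:|h(x)-1|<\tfrac12,\ \operatorname{dist}(z,\mathcal J)>\omega\big\}.$$
On $\mathcal G$ we have $V>8$, $W=6$ and $U=S<4$. Hence $F=S$ there, and $\nabla F$ is the last basis vector $e_d$, whose norm exceeds $\epsilon$. By Lemma C.1, each fixed $x$ satisfies
$$\mathbb P(x\notin\mathcal G)\le2e^{-\nu/5}+2\omega\le e^{-cd_\kappa}.\tag{18}$$

Fix the algorithm's seed, and answer every query with $e_d$. The queries and the output form a set of at most $N+1$ points that does not depend on the phases. If all these points lie in $\mathcal G$, this run is the true run and the algorithm fails. By (18), its success probability, averaged over the phases and the seed, is at most $(N+1)e^{-cd_\kappa}$. The same bound therefore holds for some fixed choice of phases.

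Finally, suppose that queries also return function values. On $\mathcal G$, the value is either $3+z-\lfloor z\rfloor$ or $2+z-\lfloor z\rfloor$. Following both answers at each query gives a tree of fewer than $2^{N+1}$ points, again independent of the phases. If all of them lie in $\mathcal G$, the true run follows a branch of this tree and fails. The union bound and (18) give the second assertion. ∎
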